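# What a Self-Adaptive Popov Extragradient Method Computes: The Limiting Residual for Smooth Pseudomonotone Equilibrium and Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rehman et al. (*Symmetry*, 2020) proposed an inertial Popov subgradient extragradient method whose stepsize formula contains a damping factor $\mu$ and the additive constant 1. We ask what this formula makes the method compute. We consider smooth pseudomonotone bifunctions, constant inertia, and runs whose stepsizes stay positive. The stepsizes are then square summable, and the outcome is governed by $\kappa=1/\sqrt{\mu(1-\mu)}\ge2$. Without constraints, either the iterates converge in norm to a point with residual at most $\kappa$, or the residual tends to exactly $\kappa$ and the iterates do not converge in norm. For unconstrained Lipschitz variational inequalities with small, comparable parameters, a run started at rest at a non-solution never approaches a solution. If the problem is a solvable bilinear game and the initial residual is at least $2\kappa$, the second alternative occurs. In particular, the published convergence theorem is false. With constraints, the bound $\kappa$ holds only up to the sign of the operator. Finally, replace the constant 1 by a sequence with $\varepsilon_n^{1/n}\to1$. On a nontrivial unconstrained finite-dimensional problem, all runs with positive stepsizes then converge to solutions if and only if the geometric means of this sequence have lower limit zero.

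**Keywords:** Popov's method; equilibrium problem; self-adaptive stepsize; limiting residual; variational inequality; bilinear game

## 1. Introduction

Consider a real Hilbert space $\mathbb E$, a nonempty closed convex set $C\subset\mathbb E$, and a bifunction $f:\mathbb E\times\mathbb E\to\mathbb R$ vanishing on the diagonal of $C$. The *equilibrium problem* [2,3] asks for a point

$$p\in C\quad\text{with}\quad f(p,y)\ge0\quad\text{for all }y\in C.\tag{1}$$

The choice $f(u,v)=\langle G(u),v-u\rangle$ gives a variational inequality.

Korpelevich's extragradient method [4] evaluates $G$ twice per iteration. Popov [5] saved one evaluation, and Censor et al. [6] replaced one projection onto $C$ by a projection onto a half-space. Lyashko and Semenov [7] and Liu and Kong [8] developed Popov-type methods for (1).

Rehman et al. [1] added inertia, a damping factor $\mu$, and an explicit stepsize formula, and asserted weak convergence to a solution. Their justification of the formula rests on a lemma of Dadashi et al. [9]. The formula is unusual: its numerator is a value of the bifunction, which tends to zero, while its denominator contains the constant 1. What does a method with such a stepsize compute?

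The following informal calculation suggests the answer. Without constraints, if $r_n$ is the residual, the formula behaves like the Beverton–Holt population model

$$\lambda_{n+1}\approx\frac{Q_n\lambda_n}{1+Q_n\lambda_n/\mu},\qquad Q_n=\mu(1-\mu)r_n^2 .$$

The stepsize survives while $r_n>\kappa=1/\sqrt{\mu(1-\mu)}$ and dies out when $r_n<\kappa$.

We make this precise for smooth bifunctions, constant inertia, and runs with positive stepsizes. Theorems 1 and 2 give matching bounds on the accuracy at interior points, and allow a sequence in place of the constant 1. Theorem 3 gives the dichotomy for unconstrained problems. Theorems 4 and 5 concern unconstrained variational inequalities, small comparable parameters, and starts at rest. There we prove that the stepsizes do stay positive and that the failure is global.

It is classical that *prescribed* geometrically decreasing steps can stall a method [13]. Nonconvergence of the stochastic extragradient method on bilinear games is discussed in [14]. Here the decay comes from feedback, which selects a residual threshold independent of the problem. Recent convergence results for adaptive and Polyak-type rules [10–12] concern other formulas, and we know of no earlier asymptotic description of this one. Our Lemma 3 adapts the Lyapunov argument of [1], which goes back to Alvarez and Attouch [15]. The proof of Theorem 3 uses the idea of Barbalat's lemma.

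Section 2 fixes the setting. Section 3 analyses the algorithm, Section 4 treats variational inequalities, and Section 5 gives examples.

## 2. Preliminaries

We write $P_S$ for the metric projection onto a closed convex set $S$, $N_C$ for the normal cone of $C$, and $EP(f,C)$ for the solution set of (1).

**Definition 1.** The bifunction $f$ is *pseudomonotone* on $C$ if $f(u,v)\ge0$ implies $f(v,u)\le0$ for $u,v\in C$. It is *strongly pseudomonotone* if the conclusion improves to $f(v,u)\le-c\|u-v\|^2$ for a fixed $c>0$.

**Assumption 1.**

- $(f_1)$ $f(u,u)=0$ on $C$, $f$ is pseudomonotone on $C$, and $EP(f,C)\neq\emptyset$.
- $(f_2)$ There are $c_1,c_2>0$ with $f(u,w)\le f(u,v)+f(v,w)+c_1\|u-v\|^2+c_2\|v-w\|^2$ for all $u,v,w\in\mathbb E$.
- $(f_3)$ Each $f(u,\cdot)$ is convex and Fréchet differentiable. Its gradient $\nabla f(u,v)$ is Lipschitz in $(u,v)$ on bounded sets.

In finite dimension, these conditions imply all the hypotheses on $f$ made in [1].

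**Definition 2.** Put $G(u)=\nabla f(u,u)$. The *residual* and the *unsigned residual* of $z\in C$ are

$$R_+(z)=\operatorname{dist}(-G(z),N_C(z)),\qquad R(z)=\min\{R_+(z),\ \operatorname{dist}(G(z),N_C(z))\}.$$

Thus $z$ solves (1) exactly when $R_+(z)=0$. More generally, $R_+(z)\le\kappa$ means that $f(z,y)+\kappa\|y-z\|\ge0$ for all $y\in C$, as in Ekeland's principle for equilibrium problems [16]. At interior points, $R=R_+=\|G\|$.

**Lemma 1** (see [17]). *Let $h$ be convex and differentiable, let $\lambda>0$, and let $x$ minimize $\lambda h+\frac12\|w-\cdot\|^2$ over a closed convex set $S$. Then $x=P_S(w-\lambda\nabla h(x))$, and*

$$\lambda(h(y)-h(x))\ge\langle w-x,y-x\rangle\quad\text{for all }y\in S.$$

*In particular, $\|w-x\|\le\lambda\|\nabla h(w)\|$ if $w\in S$.*

**Lemma 2.** *Under $(f_3)$, if $v_n\in C$ and $v_n\to z$ in norm, then $R(z)\le\liminf R(v_n)$.*

**Proof.** Along a subsequence realizing the lower limit, and with a fixed sign, write $\pm G(v_n)=\xi_n+h_n$, where $\xi_n\in N_C(v_n)$ and $\|h_n\|=R(v_n)$. We may assume that $h_n\rightharpoonup h$. Passing to the limit in $\langle\xi_n,y-v_n\rangle\le0$ gives $\pm G(z)-h\in N_C(z)$. Finally, $\|h\|\le\liminf\|h_n\|$. □

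## 3. The Algorithm and Its Asymptotic Analysis

Assumption 1 is in force throughout this section.

---

**Algorithm 1**

**Initialization:** Take $u_{-1},u_0,v_{-1}\in\mathbb E$, numbers $\varepsilon_n>0$, $\theta\in[0,\frac13)$ and $\lambda_0\in(0,\sigma]$, where

$$0<\mu<\sigma<\min\Big\{\frac{1-3\theta}{(1-\theta)^2+4c_1\theta(1+\theta)},\ \frac1{2c_2+4c_1(1+\theta)}\Big\}.\tag{2}$$

**Step 1:** With $w_n=u_n+\theta(u_n-u_{n-1})$, set

$$v_n=\arg\min_{y\in C}\{\lambda_nf(v_{n-1},y)+\tfrac12\|w_n-y\|^2\}.$$

**Step 2:** With $a_n=w_n-\lambda_n\nabla f(v_{n-1},v_n)-v_n$ and $E_n=\{y:\langle a_n,y-v_n\rangle\le0\}$, set

$$u_{n+1}=\arg\min_{y\in E_n}\{\mu\lambda_nf(v_n,y)+\tfrac12\|w_n-y\|^2\}.$$

**Step 3:** With $F_n=f(v_n,u_{n+1})$ and

$$D_n=f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)-c_1\|v_n-v_{n-1}\|^2-c_2\|u_{n+1}-v_n\|^2,$$

set

$$\lambda_{n+1}=\min\Big\{\sigma,\ \frac{\mu F_n}{D_n+\varepsilon_n}\Big\}.\tag{3}$$

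---

For $\varepsilon_n\equiv1$, this is Algorithm 1 of [1] with constant inertia, its free initial point $v_0$ being chosen by Step 1. We omit its stopping test, which fires only at a solution.

Call a run *regular* if every $\lambda_n$ is defined and positive, as [1] takes for granted. A run *starts at rest at $z$* if $u_{-1}=u_0=v_{-1}=z$. Define

$$\gamma=\liminf_{n\to\infty}(\varepsilon_0\varepsilon_1\cdots\varepsilon_{n-1})^{1/n},\qquad \kappa=\sqrt{\frac{\gamma}{\mu(1-\mu)}}.$$

When $\varepsilon_n\equiv1$, this is the constant of the Introduction.

We abbreviate

$$\delta_n=u_n-u_{n-1},\quad d_n=v_n-v_{n-1},\quad x_n=w_n-v_n,\quad y_n=u_{n+1}-v_n,\quad e_n=\|d_n\|+\|y_n\|.$$

These satisfy

$$d_n=y_{n-1}+\theta\delta_n-x_n.\tag{4}$$

Condition (2) implies $\sigma<1$. Lemma 1 gives $a_n\in N_C(v_n)$, so $C\subset E_n$. Condition $(f_2)$ gives $D_n\le F_n$. Since $\mu<\sigma$, it follows that

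$$\lambda_{n+1}\ge\frac{\mu F_n}{F_n+\varepsilon_n}\quad\text{whenever }F_n>0\text{ and }D_n+\varepsilon_n>0.\tag{5}$$

The letter $K$ denotes positive constants independent of $n$.

**Lemma 3.** *Perform Steps 1 and 2 with arbitrary $\lambda_n\in(0,\sigma]$, and let $p\in EP(f,C)$. Then the iterates are bounded, and*

$$\sum_n\big(\|\delta_n\|^2+\|x_n\|^2+e_n^2+\lambda_n|f(v_n,p)|\big)<\infty.$$

**Proof.** Put $\varphi_n=\|u_n-p\|^2$. Pseudomonotonicity gives $f(v_n,p)\le0$, so Lemma 1 yields

$$\varphi_{n+1}\le\|w_n-p\|^2-\|u_{n+1}-w_n\|^2-2\mu\lambda_nF_n-2\mu\lambda_n|f(v_n,p)|.$$

From $F_n\ge D_n$, convexity of $f(v_{n-1},\cdot)$ and $\langle a_n,y_n\rangle\le0$, we get

$$\lambda_nF_n\ge\langle x_n,y_n\rangle-\sigma c_1\|d_n\|^2-\sigma c_2\|y_n\|^2.$$

We combine these two inequalities with the following relations, the last of which comes from (4):

$$\begin{aligned}
2\langle x_n,y_n\rangle&=\|x_n\|^2+\|y_n\|^2-\|u_{n+1}-w_n\|^2,\\
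\|w_n-p\|^2&=(1+\theta)\varphi_n-\theta\varphi_{n-1}+\theta(1+\theta)\|\delta_n\|^2,\\
\|u_{n+1}-w_n\|^2&\ge(1-\theta)\|\delta_{n+1}\|^2-\theta(1-\theta)\|\delta_n\|^2,\\
\|d_n\|^2&\le2\|x_n\|^2+2(1+\theta)\|y_{n-1}\|^2+2\theta(1+\theta)\|\delta_n\|^2.
\end{aligned}$$

Let $\alpha=\theta(1+\theta)(1+4\mu\sigma c_1)+(1-\mu)\theta(1-\theta)$ and

$$\Psi_n=\varphi_n-\theta\varphi_{n-1}+\alpha\|\delta_n\|^2+4\mu\sigma c_1(1+\theta)\|y_{n-1}\|^2.$$

The result is

$$\begin{aligned}
\Psi_n-\Psi_{n+1}\ge{}&\big(1-3\theta-\mu[(1-\theta)^2+4\sigma c_1\theta(1+\theta)]\big)\|\delta_{n+1}\|^2+\mu(1-4\sigma c_1)\|x_n\|^2\\
&+\mu\big(1-\sigma[2c_2+4c_1(1+\theta)]\big)\|y_n\|^2+2\mu\lambda_n|f(v_n,p)|.
\end{aligned}$$

All coefficients are positive by (2). Hence $\varphi_n\le\theta\varphi_{n-1}+\Psi_0$, so $\varphi_n$ is bounded and $\Psi_n$ is bounded below. Summing the last inequality and using (4) finishes the proof. □

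Let $P_n$ be the orthogonal projection onto $a_n^\perp$, and put $\rho_n=\|P_nG(v_n)\|$. Since $G(v_n)-P_nG(v_n)$ is a multiple of $a_n$, we have $\rho_n\ge R(v_n)$.

**Lemma 4.** *As long as the iterates lie in a fixed bounded set and $\lambda_n\in(0,\sigma]$,*

$$\|y_n\|\le K\lambda_n,\qquad|F_n|\le K\|y_n\|,\qquad F_n-Ke_n^2\le D_n\le F_n,\tag{6}$$

$$F_n\ge\lambda_n\big((1-\mu)\rho_n^2-Ke_n\big).\tag{7}$$

*If $a_n=0$, then also*

$$\big|F_n-(1-\mu)\lambda_n\|G(v_n)\|^2\big|\le K\lambda_ne_n.\tag{8}$$

**Proof.** By $(f_3)$, the vector $q=\nabla f(v_{n-1},v_n)-\mu\nabla f(v_n,u_{n+1})$ equals $(1-\mu)G(v_n)+O(e_n)$. By Lemma 1, $y_n$ is the projection of $a_n+\lambda_nq$ onto $\{y:\langle a_n,y\rangle\le0\}$.

Let $\nu=a_n/\|a_n\|$, or $\nu=0$ if $a_n=0$. Then

$$y_n=\lambda_n(P_nq-s\nu)\quad\text{for some }0\le s\le\max\{0,-\langle q,\nu\rangle\}.$$

Therefore $\|y_n\|\le\lambda_n\|q\|$ and $\langle q,y_n\rangle\ge\lambda_n\|P_nq\|^2$, with equality if $a_n=0$.

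Both $F_n$ and $f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)$ equal $\langle G(v_n),y_n\rangle+O(e_n\|y_n\|)$. This proves (6), and shows that

$$(1-\mu)F_n=\langle q,y_n\rangle+O(\lambda_ne_n).$$

Since $\|P_nq\|^2=(1-\mu)^2\rho_n^2+O(e_n)$, we obtain (7) and (8). □

**Theorem 1.** *Every regular run satisfies $\liminf_{n\to\infty}R(v_n)\le\kappa$.*

**Proof.** Suppose not. Since $e_n\to0$, inequality (7) provides $\beta>\gamma/\mu$ with $F_n\ge\beta\lambda_n$ for large $n$. By (6), $F_n\to0$, and so $\lambda_n\to0$.

Regularity and $F_n>0$ force $D_n+\varepsilon_n>0$. Thus (5) gives

$$\varepsilon_n\lambda_{n+1}\ge(\mu-\lambda_{n+1})F_n\ge\gamma'\lambda_n\qquad(n\ge N)$$

for some $\gamma'>\gamma$ and some $N$. Multiplying these inequalities yields $\varepsilon_N\cdots\varepsilon_{n-1}\ge(\gamma')^{n-N}\lambda_N/\sigma$, which contradicts the definition of $\gamma$. □

The next theorem shows that $\kappa$ cannot be lowered.

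**Theorem 2.** *Suppose that $\varepsilon_n^{1/n}\to1$. Let $z\in\operatorname{int}C$ satisfy $0<\|G(z)\|<\kappa$, and let $\eta>0$. For all sufficiently small $\lambda_0$, the run starting at rest at $z$ is regular, stays within distance $\eta$ of $z$, and converges R-linearly to a point that does not solve (1).*

**Proof.** Choose $\beta>(1-\mu)\|G(z)\|^2$, $t\in(0,1)$ and $q\in(\theta,1)$ with $\mu\beta<tq\gamma$. By the definition of $\gamma$,

$$\pi_n:=\prod_{j<n}\frac{\mu\beta}{t\varepsilon_j}\le Kq^n.$$

Shrink $\eta$ so that the closed ball $B$ of radius $\eta$ about $z$ lies in $\operatorname{int}C$, and so that $2b\le(1-\mu)\|G\|^2\le\beta-b$ on $B$ for some $b>0$. The constants below do not depend on $\lambda_0$.

Assume inductively that $0<\lambda_j\le\lambda_0\pi_j$ for $j\le n$, and that $v_j,u_{j+1}\in B$ for $j<n$. For $0\le j<n$ we then have $a_j=0$, and so

$$\delta_{j+1}=\theta\delta_j-\mu\lambda_j\nabla f(v_j,u_{j+1}).$$

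Consequently $\|\delta_j\|\le K\lambda_0q^j$ for $j\le n$, and $\|w_n-z\|\le K\lambda_0$.

For small $\lambda_0$ we have $w_n\in B$, and Lemma 1 gives $\|v_n-w_n\|+\|u_{n+1}-w_n\|\le K\lambda_n$. Hence $v_n,u_{n+1}\in B$, $a_n=0$ and $e_n\le K\lambda_0q^n$.

The sequence $q^{2n}/\varepsilon_n$ is bounded. So for small $\lambda_0$, uniformly in $n$, (8) and (6) give

$$b\lambda_n\le F_n\le\beta\lambda_n,\qquad D_n\ge-K\lambda_0^2q^{2n}\ge-(1-t)\varepsilon_n.$$

Thus $0<\lambda_{n+1}\le\lambda_0\pi_{n+1}$, which completes the induction.

The bounds on $\delta_n$ and $e_n$ give R-linear convergence to a point of $B$. The ball $B$ contains no solution, because $G\ne0$ there. □

**Corollary 1.** *Suppose that $\varepsilon_n^{1/n}\to1$ and $EP(f,C)\ne C$.*

*(i) If $\gamma>0$ and $\operatorname{int}C$ contains a solution, some regular run converges to a non-solution.*

*(ii) If $C=\mathbb E$ is finite-dimensional, then all regular runs converge to solutions if and only if $\gamma=0$.*

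**Proof.** (i) The continuous function $\|G\|$ vanishes at some point of the connected set $\operatorname{int}C$. It does not vanish on all of it, since $EP(f,C)\neq C$. So it takes a value in $(0,\kappa)$ there, and Theorem 2 applies.

(ii) Necessity is (i). If $\gamma=0$, Theorem 1 and boundedness give a subsequence of $(v_n)$ converging to a solution $p$. Form $\Psi_n$ with this $p$. It is nonincreasing and tends to zero along the subsequence, so $\Psi_n\to0$. Now $\varphi_n\le\theta\varphi_{n-1}+\Psi_n$ gives $u_n\to p$, and hence $v_n\to p$. This implication does not use $\varepsilon_n^{1/n}\to1$. □

We now turn to constant sequences, which include the formula of [1].

**Theorem 3.** *Let $\varepsilon_n\equiv\varepsilon$. Every regular run satisfies $\sum\lambda_n^2<\infty$. Moreover:*

*(i) If $\sum\lambda_n<\infty$, then $\sum\|u_{n+1}-u_n\|<\infty$, and $u_n,v_n,w_n$ converge in norm to a point $z\in C$ with $R(z)\le\kappa$.*

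*(ii) If $\sum\lambda_n=\infty$ and $C=\mathbb E$, then $\|G(v_n)\|\to\kappa$, and $(v_n)$ does not converge in norm.*

*(iii) If $C=\mathbb E$ and $f$ is strongly pseudomonotone, then case (i) occurs.*

**Proof.** By Lemma 3 and (6), $F_n$ and $D_n$ are $O(e_n)$ and tend to zero. For large $n$, therefore, $\lambda_{n+1}=\mu F_n/(\varepsilon+D_n)\le Ke_n$. This gives $\sum\lambda_n^2<\infty$.

(i) For $n\ge1$ we have $v_{n-1}\in C$. Nonexpansiveness of $P_C$ gives

$$\|d_n\|\le\|w_n-v_{n-1}\|+K\lambda_n\le\theta\|\delta_n\|+\|y_{n-1}\|+K\lambda_n.$$

Since $\delta_{n+1}=d_n+y_n-y_{n-1}$, it follows from (6) that

$$\|\delta_{n+1}\|\le\theta\|\delta_n\|+K(\lambda_n+\lambda_{n-1}).$$

Hence $\sum\|\delta_n\|<\infty$, and the three sequences have a common limit $z\in C$. Theorem 1 and Lemma 2 give $R(z)\le\kappa$.

(ii) Here $a_n=0$. Put $h_n=\|G(v_n)\|^2/\kappa^2-1$. By (8), for large $n$,

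$$\lambda_{n+1}-\lambda_n=\lambda_nh_n+O(\lambda_ne_n).$$

The errors are summable by the Cauchy–Schwarz inequality, and $\lambda_n\to0$. So the series $\sum\lambda_nh_n$ converges.

The points $z_n=(u_n-\theta u_{n-1})/(1-\theta)$ satisfy

$$z_{n+1}=z_n-\frac{\mu\lambda_n}{1-\theta}\nabla f(v_n,u_{n+1}),\qquad z_n-v_n\to0.\tag{9}$$

Consequently, as $n\to\infty$ and uniformly in $j\ge n$,

$$|h_j-h_n|\le K\sum_{i=n}^{j-1}\lambda_i+o(1).$$

Suppose that $|h_n|\ge3\eta>0$ for infinitely many $n$. For such an $n$, let $m$ be the first index with $\sum_{i=n}^m\lambda_i\ge\eta/K$. If $n$ is large, then $h_n,\dots,h_m$ have the same sign and modulus at least $\eta$. Thus $|\sum_{j=n}^m\lambda_jh_j|\ge\eta^2/K$, contradicting the Cauchy criterion. Hence $h_n\to0$.

If $v_n\to z$ in norm, then $\nabla f(v_n,u_{n+1})\to G(z)\ne0$. By (9), $\langle z_n,G(z)\rangle\to-\infty$, which contradicts boundedness.

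(iii) Lemma 3 gives $\sum\lambda_n\|v_n-p\|^2<\infty$. If $\sum\lambda_n=\infty$, a subsequence of $(v_n)$ converges to $p$. Since $G(p)=0$, this contradicts (ii). □

**Remark 1.** Corollary 1(i) disproves Theorem 1 of [1]. The passage from (46) to (47) in that paper needs stepsizes bounded away from zero. Corollary 1 of [1] shows that *some* $\lambda$ bounded away from zero satisfies $\lambda D_n\le\mu F_n$ (indeed $\lambda=\mu$ does), but formula (3) does not select it. A positive floor on $\lambda_n$ removes the obstruction, because Lemma 3 then gives $R_+(v_n)\le\|x_n\|/\lambda_n+K\|d_n\|\to0$.

## 4. Global Behaviour on Variational Inequality Problems

Theorem 2 concerns particular starting data. We now show that the same obstruction appears from every start at rest at a non-solution, under the following conditions.

**Assumption 2.**

- $(G_1)$ $C=\mathbb E$ and $f(u,v)=\langle G(u),v-u\rangle$, where $G$ is $L$-Lipschitz and $c_1=c_2=L/2$.
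- $(G_2)$ In addition to (2), $\mu\le\frac12$, $\sigma\le2\mu$ and $\ell:=\sigma L\le\frac1{30}$.
- $(G_3)$ The run starts at rest at a point $z$ with $G(z)\neq0$, and $\lambda_0\in(0,\sigma]$ is arbitrary.

No monotonicity is assumed unless stated. Inequality (5) remains valid, since $(f_2)$ holds. With $g_n=G(v_n)$ and $r_n=\|g_n\|$, the iteration gives $d_0=-\lambda_0g_{-1}$ and

$$\begin{aligned}
y_n&=\lambda_n(g_{n-1}-\mu g_n),\qquad \delta_{n+1}=\theta\delta_n-\mu\lambda_ng_n,\\
d_{n+1}&=\lambda_n(g_{n-1}-g_n)+\big((1-\mu)\lambda_n-\lambda_{n+1}\big)g_n+\theta\delta_{n+1}.
\end{aligned}\tag{10}$$

Furthermore,

$$F_n=\lambda_n\big((1-\mu)r_n^2-\langle g_n,g_n-g_{n-1}\rangle\big),\qquad D_n=\langle g_{n-1},y_n\rangle-\tfrac L2(\|d_n\|^2+\|y_n\|^2).\tag{11}$$

**Lemma 5.** *Let Assumption 2 hold, and suppose that $\varepsilon_{n+1}\ge\varepsilon_n/2$ for all $n$. Put $\varepsilon_{-1}=\varepsilon_0$. Then the run is regular, and for all $n\ge0$,*

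$$\|\delta_n\|\le\sigma r_{n-1},\qquad\|d_n\|\le\tfrac32\sigma r_{n-1},\qquad D_n\ge-7\ell\varepsilon_{n-1},\tag{12}$$

$$\|g_n-g_{n-1}\|\le\tfrac32\ell r_{n-1},\qquad0<r_{n-1}\le\tfrac{20}{19}r_n,\qquad\|y_n\|\le\lambda_nr_{n-1}.\tag{13}$$

**Proof.** Suppose that $\lambda_n\in(0,\sigma]$, $r_{n-1}>0$, and the bound on $d_n$ holds. Then (13) follows, because $\frac32\ell\le\frac1{20}$. From (11) we also obtain

$$F_n\ge(\tfrac12-\tfrac1{19})\lambda_nr_n^2\ge\tfrac49\lambda_nr_n^2,\qquad D_n\ge\tfrac49\lambda_nr_{n-1}^2-\tfrac L2\|d_n\|^2.\tag{14}$$

The second estimate uses $\frac12-\frac1{40}-\frac1{60}\ge\frac49$.

We prove by induction that $\lambda_n\in(0,\sigma]$, that (12) holds, and that

$$\lambda_n\ge\sigma/4\quad\text{or}\quad\|\delta_n\|\le3\sqrt{\sigma\varepsilon_{n-1}}.\tag{15}$$

For $n=0$, we have $\delta_0=0$ and $\|d_0\|=\lambda_0r_{-1}$, and (14) gives $D_0\ge0$.

Assume the assertions at $n$. Then $F_n>0$ and $D_n+\varepsilon_n\ge(1-14\ell)\varepsilon_n>0$, so $\lambda_{n+1}\in(0,\sigma]$. By (10) and (13),

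$$\|\delta_{n+1}\|\le(\tfrac{20}{57}+\tfrac12)\sigma r_n\le\sigma r_n,\qquad\|d_{n+1}\|\le(\tfrac1{19}+1+\tfrac13)\sigma r_n\le\tfrac32\sigma r_n.$$

It remains to bound $D_{n+1}$ and to check (15) at $n+1$.

*Case $F_n\ge\varepsilon_n$.* By (5), $\lambda_{n+1}\ge\mu/2\ge\sigma/4$. Then (14) gives $D_{n+1}\ge(\frac19-\frac98\ell)\sigma r_n^2\ge0$.

*Case $F_n<\varepsilon_n$.* Put $s=\sqrt{\sigma\varepsilon_n}$. By (14), $\lambda_nr_n^2\le\frac94\varepsilon_n$, so $\lambda_nr_n\le\frac32s$. If $\lambda_n\ge\sigma/4$, then $\|\delta_{n+1}\|\le\sigma r_n\le3s$. Otherwise (15) gives $\|\delta_{n+1}\|\le\sqrt2s+\frac34s\le3s$. In both situations (15) holds at $n+1$, and (10) gives $\|d_{n+1}\|\le\lambda_{n+1}r_n+2.6s$. Hence

$$\tfrac L2\|d_{n+1}\|^2\le\ell\lambda_{n+1}r_n^2+7\ell\varepsilon_n,$$

and (14) yields $D_{n+1}\ge-7\ell\varepsilon_n$. □

**Theorem 4.** *Let Assumption 2 hold, and let $\varepsilon_n\equiv\varepsilon$. Then, for every $n$,*

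$$\|G(v_n)\|\ge\big(1-5\sqrt{\sigma L}\big)\min\{\kappa,\|G(z)\|\}>0.$$

**Proof.** Put $m=\min\{\kappa,r_{-1}\}$ and $\eta=3\sqrt\ell$. By (11)–(13) and $\ell\le\frac1{30}$,

$$\frac{\lambda_{k+1}}{\lambda_k}\le\frac{1+3.2\ell}{1-7\ell}\,\frac{r_k^2}{\kappa^2}\le e^{13\ell}\frac{r_k^2}{\kappa^2}\le e^{\eta}\frac{r_k^2}{\kappa^2}.$$

We may assume that $r_n<e^{-\eta}m$. Let $N\ge0$ be the smallest index such that $r_k<e^{-\eta}m$ for $N\le k\le n$. Then $r_{N-1}\ge e^{-\eta}m$, so (13) gives

$$r_N\ge(1-3\sqrt\ell-\tfrac32\ell)m.$$

For $N\le k\le n$ we have $\lambda_{k+1}\le e^{-\eta}\lambda_k$. Hence $S:=\sum_{k=N}^n\lambda_k\le\sigma(1+1/\eta)$. Summing the recursion for $\delta_{k+1}$ in (10) gives

$$\|u_{n+1}-u_{N+1}\|\le\frac{\theta\|\delta_{N+1}\|+\mu mS}{1-\theta}\le\tfrac12\sigma m+\tfrac34mS.$$

Also $\|y_N\|,\|y_n\|\le\frac{20}{19}\sigma m$. Thus $L\|v_n-v_N\|\le(\frac72\ell+\frac14\sqrt\ell)m$, and

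$$r_n\ge r_N-L\|v_n-v_N\|\ge(1-\tfrac{13}4\sqrt\ell-5\ell)m\ge(1-5\sqrt\ell)m.\qquad\square$$

**Corollary 2.** *Let Assumption 2 hold, and let $G$ be pseudomonotone with a zero.*

*(i) If $\varepsilon_n\equiv\varepsilon$ and $\|G(z)\|\ge\kappa$, then $\|G(v_n)\|$ converges to a number in $[(1-5\sqrt{\sigma L})\kappa,\ \kappa]$.*

*(ii) If $\mathbb E$ is finite-dimensional, $\varepsilon_{n+1}\ge\varepsilon_n/2$ and $\gamma=0$, then the iterates converge to a zero of $G$. One such choice is $\varepsilon_n=1/(n+1)$.*

**Proof.** The runs are regular by Lemma 5. Part (i) combines Theorems 3 and 4. Part (ii) is the sufficiency argument of Corollary 1(ii). □

Bilinear zero-sum games lead to affine operators with skew-adjoint linear part. For these, the second alternative of Theorem 3 occurs.

**Theorem 5.** *There is an absolute constant $\ell_0>0$ with the following property. Let $G(u)=Au+b$ have a zero, where $A^*=-A$ and $\|A\|\le L$. Let Assumption 2 hold with $\sigma L\le\ell_0$, let $\varepsilon_n\equiv\varepsilon$, and suppose that $\|G(z)\|\ge2\kappa$. Then*

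$$\lambda_n\ge\frac{\lambda_0}{1+2n},\qquad\|G(v_n)\|\to\kappa,$$

*and $(v_n)$ does not converge in norm.*

**Proof.** In this proof the constants $K$ are absolute. The run is regular by Lemma 5. Put

$$t_n=\lambda_n/\mu\in(0,2],\qquad Q_n=r_n^2/\kappa^2,\qquad\Phi_n=F_n/\varepsilon.$$

We show by induction that

$$Q_n\ge1+t_n/4\quad\text{and}\quad\Phi_n\ge t_n.\tag{16}$$

Assume (16) at all nonnegative indices below $n$.

*Step 1: the stepsizes decrease slowly.* By (5), $1/t_{j+1}\le1/t_j+1$ for $j<n$. Hence

$$\lambda_j\le(1+2(i-j))\lambda_i\qquad(0\le j\le i\le n).\tag{17}$$

*Step 2: the residual changes only at second order.* Expand $\delta_i=-\mu\sum_{j=0}^{i-1}\theta^{i-1-j}\lambda_jg_j$ in (10). By (17) and $\theta<\frac13$,

$$d_i=\sum_{j=-1}^{i-1}\alpha_{ij}g_j,\qquad|\alpha_{ij}|\le K2^{j-i}\lambda_i\qquad(0\le i\le n).$$

Since $r_j\le(20/19)^{i-j}r_i$, we get $\|d_i\|\le K\lambda_ir_i$. Summing these bounds and using (17) again,

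$$\|g_j-g_i\|\le K(3/2)^{i-j}L\lambda_ir_i\qquad(-1\le j<i\le n).$$

Skew-adjointness gives $\langle g_i,Ag_i\rangle=0$, and therefore

$$|\langle g_i,g_i-g_{i-1}\rangle|=\Big|\sum_j\alpha_{ij}\langle g_i,A(g_j-g_i)\rangle\Big|\le KL^2\lambda_i^2r_i^2\le K\ell^2t_i^2r_i^2.$$

The same bound holds for $\|g_i-g_{i-1}\|^2$, and hence for $|r_i^2-r_{i-1}^2|$. By (11) and (14), we also have $F_i-D_i\le KL\lambda_i^2r_i^2\le K\ell F_i$.

We can thus fix $\ell_0$, independently of $n$, so that with $\omega=1/100$ and for all $0\le i\le n$,

$$|\Phi_i-t_iQ_i|\le\omega t_i^3Q_i,\qquad Q_{i-1}\le(1+\omega t_i^2)Q_i,\qquad D_i\ge\tfrac34F_i.\tag{18}$$

*Step 3: closing the induction.* For $n=0$, we have $Q_0\ge4(19/20)^2>1+t_0/4$. For $n\ge1$, write $t=t_n$ and $s=t_{n-1}$. By (18), the first inequality of (16) follows once we show

$$Q_{n-1}\ge(1+t/4)(1+\omega t^2).\tag{19}$$

If $s\ge t(1+t/8)$, the induction hypothesis gives $Q_{n-1}\ge1+t/4+t^2/32$, which implies (19).

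If $s<t(1+t/8)$, then $s^2\le2t^2$. By (3) and (18), $t\le\Phi_{n-1}/(1+\frac34\Phi_{n-1})$, so $\Phi_{n-1}\ge t(1+\frac34t)$. Consequently,

$$Q_{n-1}\ge\frac{\Phi_{n-1}}{s(1+\omega s^2)}\ge\frac{1+3t/4}{(1+t/8)(1+2\omega t^2)}.$$

The polynomial $(1+t/8)(1+t/4)(1+2\omega t^2)(1+\omega t^2)$ is convex on $[0,2]$. It equals 1 at $t=0$ and is less than $5/2$ at $t=2$. It is therefore at most $1+3t/4$, and (19) follows.

Finally, (18) gives $\Phi_n\ge t_n(1+t_n/4)(1-\omega t_n^2)\ge t_n$. This proves (16).

Now (17) with $j=0$ gives $\lambda_n\ge\lambda_0/(1+2n)$, so $\sum\lambda_n=\infty$. Since $G$ is monotone and has a zero, Theorem 3(ii) applies. □

## 5. Examples

Throughout this section, $\varepsilon_n\equiv1$, as in [1].

**Example 1** (a test problem from [1]). Example 2 of [1] has $G(u)=(u_1+u_2-1)(1,1)$ and $C=[-2,5]^2$. The point $(-1,1)$, used there as $u_0$, has residual $\sqrt2<2\le\kappa$. By Theorem 2, for any parameters satisfying (2) and small $\lambda_0$, the run starting at rest there converges to a nearby non-solution.

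Along that run, $\|u_{n+1}-u_n\|$ tends to zero geometrically. This is the quantity monitored in [1], so its rapid decay does not certify accuracy. We have not repeated the computations of [1].

**Example 2** (a circle of cluster points). Identify $\mathbb R^2$ with $\mathbb C$, and let $G(u)=iLu$, whose only zero is $0$. Under the hypotheses of Theorem 5, $|v_n|\to\kappa/L$. Equation (9) becomes

$$z_{n+1}=z_n\Big(1-i\frac{\mu L\lambda_n}{1-\theta}(1+o(1))\Big).$$

The increments of $\arg z_n$ are eventually negative, tend to zero, and have a divergent sum. So the cluster points of the iterates form the whole circle of radius $1/(L\sqrt{\mu(1-\mu)})$.

**Example 3** (the unsigned residual is necessary). Let $C$ be the closed unit disc, let $G\equiv g\ne0$, and let $\theta>0$. The solution is $-g/\|g\|$. We construct regular runs converging to points arbitrarily close to the opposite point $g/\|g\|$.

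Choose a unit vector $z$ such that $\langle g,z\rangle>0$ and the component of $g$ orthogonal to $z$ has norm in $(0,\theta\kappa/4)$. Put $u_0=v_{-1}=z$, and take a unit vector $u_{-1}$ at distance $h>0$ from $z$. First choose $h$ small, and then choose $\lambda_0$ so that $\zeta=16\lambda_0/(\theta^4h^2)$ is small. We claim that, for all $n\ge0$,

$$\|v_n\|=1,\qquad y_n\perp v_n,\qquad\tfrac\theta2\|\delta_n\|\le\|\delta_{n+1}\|\le\tfrac12\|\delta_n\|,\qquad0<\lambda_{n+1}\le\tfrac{\theta^2}4\lambda_n.$$

Assume this at the indices below $n$. Then $\lambda_j\le\zeta\|\delta_n\|^2$ for $\max\{0,n-2\}\le j\le n$. Using $\|y_j\|\le K\lambda_j$, we find

$$\|w_n\|^2=(1+\theta)\|u_n\|^2-\theta\|u_{n-1}\|^2+\theta(1+\theta)\|\delta_n\|^2=1+\big(\theta(1+\theta)+O(\zeta)\big)\|\delta_n\|^2.$$

Hence $\|v_n\|=1$, and $a_n$ is a positive multiple of $v_n$ with $\lambda_n\|g\|\le\|a_n\|\le K\|\delta_n\|^2$. It follows that

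$$y_n=(1-\mu)\lambda_nP_ng,\qquad\delta_{n+1}=\theta\delta_n+O(\|\delta_n\|^2).$$

All iterates so far lie within $O(h)$ of $z$, so $0<\rho_n<\theta\kappa/4$ and $D_n\ge-\frac12$. Since $F_n=(1-\mu)\lambda_n\rho_n^2$, we obtain $0<\lambda_{n+1}\le2\lambda_n\rho_n^2/\kappa^2\le\theta^2\lambda_n/4$. This proves the claim.

The run converges to a unit vector $z'$ near $z$. There $R_+(z')=\|g\|$, which can be arbitrarily large. Thus $R$ cannot be replaced by $R_+$ in Theorems 1 and 3.

## 6. Conclusions

For smooth pseudomonotone problems with constant inertia, the stepsize formula of [1] acts on regular runs as a built-in tolerance of size $1/\sqrt{\mu(1-\mu)}$. Without constraints, such a run either converges to a point within this tolerance, or keeps moving while its residual tends to exactly this value. With constraints, it may converge to a point far from any solution.

If the constant 1 is replaced by a sequence with $\varepsilon_n^{1/n}\to1$, the geometric means of that sequence determine the tolerance. On nontrivial unconstrained finite-dimensional problems, all regular runs converge to solutions exactly when these means have lower limit zero. We have not analysed nonsmooth bifunctions, or runs in which the formula returns a nonpositive or undefined value.
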